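\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\conv}{conv}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Proof of Throughput Optimality\\ for Idealized CSMA with Sleeping Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Links that use Carrier Sense Multiple Access (CSMA) spend energy listening to the channel. Maatouk, Assaad and Ephremides proposed a scheme in which they may sleep. They showed, in the idealized conflict graph model, that finite back-off and wake-up parameters deliver any throughput vector $\lambda$ in the interior of the capacity region together with any awake fractions $\lambda_k<f_k<1$. This paper gives a short, self-contained proof of their result. A balance identity at each link yields its wake-up parameter in closed form. The back-off parameters then come from a classical minimization of a sum of exponentials. The proof needs no Lagrange multipliers, no construction of a strictly positive schedule, and no information on the joint region of throughputs and awake fractions. Targets on the boundary are shown to be reached in the limit, and only in the limit.
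\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} scheduling scheme is throughput optimal when it can serve every arrival rate in the interior of the capacity region. Max-weight scheduling has this property \cite{TE}, but it solves a hard global problem at each decision. Jiang and Walrand \cite{JW} showed that, in the idealized model of \cite{BKMS}, CSMA with suitable back-off rates serves the same region. Algorithms that learn these rates were analyzed in \cite{JSSW}. The map from back-off rates to throughputs was proved globally invertible in \cite{VJLB}, and its inverse is explicit for chordal conflict graphs \cite{VH}.

Sensor network protocols such as that of \cite{YHE} pursue a different goal: they save energy by switching the radio off. Maatouk, Assaad and Ephremides \cite{MAE} joined the two goals by giving each of the $K$ links a wake-up parameter $\rho_k$ in addition to its back-off parameter $r_k$. Their main result has two parts. The optimum of a Kullback--Leibler problem delivers the prescribed throughputs $\lambda$ and awake fractions $f$ \cite[Theorem~1]{MAE}, and this optimum is finite when $\lambda$ is strictly feasible and $\lambda_k<f_k<1$ \cite[Theorem~2]{MAE}. The first part is proved with an auxiliary variable and a multiplier for every state. The second uses a four-case construction of a strictly positive distribution with means $(\lambda,f)$, followed by the exclusion of three kinds of divergent minimizing sequences.

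The shortest alternative we know is to treat the stationary distribution as an exponential family with $2K$ parameters. Such a family attains every interior point of its polytope of means \cite[Chapter~3]{Brown}, \cite[Theorem~3.3]{WJ}; a concise proof by minimization is given in \cite[Proposition~19]{Dym}. This route has two tasks. One must carry out the minimization, and one must show that $(\lambda,f)$ is interior to the joint polytope in $\mathbb{R}^{2K}$. The second task is what the four-case construction of \cite{MAE} accomplishes.

Our contribution is a proof in which the second task does not arise. The ratio of a link's listening time to its sleeping time equals $e^{\rho_k}$, whatever the other links do. The targets therefore force
\[
e^{\rho_k}=\frac{f_k-\lambda_k}{1-f_k},
\]
and with this choice the right throughput implies the right awake fraction. Only the $K$ back-off parameters remain, and the interiority needed to find them is the hypothesis on $\lambda$ itself. The strictly positive distribution that \cite{MAE} has to construct beforehand is here an output of the proof.

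The tools are classical. The minimization is the standard one for exponential families cited above, and versions of it appear for always-awake CSMA in \cite{JW,JSSW}. The balance identity is an instance of flow balance across a cut \cite{Kelly}. The optimum is identified by the Pythagorean identity for divergence \cite{Csiszar}, \cite[Section~3.2]{Dym}. What we add is the elimination of $\rho$ before any optimization, and the resulting formulas, which we have not found in earlier work.

Section II recalls the model. Section III contains the proof and the statement for boundary targets. Section IV relates the parameters to those of always-awake CSMA, Section V compares the formulas with the numerical values of \cite{MAE}, and Section VI concludes.

\section{System Model and Algorithm}
\subsection{The Scheme}
In the scheme of \cite{MAE}, each link is asleep, listening (awake but silent), or transmitting. All timers are independent and exponential, with positive rates:
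\begin{itemize}
\item a sleeping link $k$ starts listening at rate $W_k$;
\item a listening link $k$ falls asleep at rate $S_k$, whether the channel is busy or not;
\item a listening link $k$ starts transmitting at rate $R_k$, provided that no conflicting link is transmitting;
\item a transmitting link $k$ returns to listening at rate $H_k$.
\end{itemize}
The \emph{transmission aggressiveness} is $r_k=\log(R_k/H_k)$, and the \emph{waking-up aggressiveness} is $\rho_k=\log(W_k/S_k)$. Both range over all of $\mathbb{R}$.

\subsection{System Model}
We keep the idealized assumptions of \cite{MAE}: instantaneous sensing, no hidden nodes, and saturated links. Conflicts are the edges of an arbitrary simple graph on $\{1,\dots,K\}$. The graph that \cite{MAE} attaches to a set of awake links is the subgraph they induce. Let $\I\subseteq\{0,1\}^K$ be the set of indicator vectors of independent sets. It contains $0$ and the unit vectors $e_1,\dots,e_K$. The state space is
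\[
\Omega=\{(a,x):\ a\in\{0,1\}^K,\ x\in\I,\ x\le a\},
\]
where $a$ marks the awake links and $x$ the transmitting links. We write $\one=(1,\dots,1)$.

\section{Markov Chain Based Analysis}
\subsection{The Markov Chain}
\begin{proposition}[\cite{MAE}]
The chain is irreducible, and its stationary distribution is
\begin{equation}\label{eq:pi}
\pi_{r,\rho}(a,x)=\frac{e^{\langle\rho,a\rangle+\langle r,x\rangle}}{C(r,\rho)},\qquad (a,x)\in\Omega,
\end{equation}
where $C(r,\rho)$ is the normalizing constant.
\end{proposition}
\begin{IEEEproof}
Every state communicates with $(0,0)$. Waking link $k$ multiplies \eqref{eq:pi} by $W_k/S_k$, and starting its transmission multiplies \eqref{eq:pi} by $R_k/H_k$. These are the detailed balance equations.
\end{IEEEproof}

The vectors of throughputs and of awake fractions are
\[
s(r,\rho)=\mathbb{E}_{\pi_{r,\rho}}[x],\qquad
\hat f(r,\rho)=\mathbb{E}_{\pi_{r,\rho}}[a].
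\]
Thus link $k$ sleeps with probability $1-\hat f_k$ and listens with probability $\hat f_k-s_k$.

\subsection{Optimality Analysis}
A distribution $p$ on $\Omega$ \emph{represents} $(\lambda,f)$ if $\mathbb{E}_p[x]=\lambda$ and $\mathbb{E}_p[a]=f$. The capacity region, which is the set of all values of $\mathbb{E}_p[x]$, and the awake region are
\[
\Lambda=\conv(\I),\qquad \Theta(\lambda)=\prod_{k=1}^K[\lambda_k,1].
\]
These definitions agree with those of \cite{MAE}, because $a_kx_k=x_k$ on $\Omega$. For a given $p$, the optimization problem of \cite{MAE} is
\begin{equation}\label{eq:op}
\underset{r,\rho\in\mathbb{R}^K}{\text{minimize}}\quad D(p\|\pi_{r,\rho}),
\end{equation}
where $D(p\|q)=\sum_{\Omega}p\log(p/q)$ and $0\log0=0$. We use Gibbs' inequality: $D(p\|q)\ge0$, with equality only if $p=q$.

\begin{theorem}\label{th:main}
Let $\lambda\in\interior(\Lambda)$ and $f\in\interior(\Theta(\lambda))$, so that $\lambda_k<f_k<1$ for all $k$. Put
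\begin{equation}\label{eq:rho}
\rho_k^*=\log\frac{f_k-\lambda_k}{1-f_k}.
\end{equation}
Then there is $r^*\in\mathbb{R}^K$ such that
\begin{equation}\label{eq:goal}
s(r^*,\rho^*)=\lambda,\qquad \hat f(r^*,\rho^*)=f.
\end{equation}
For every $p$ that represents $(\lambda,f)$, the finite pair $(r^*,\rho^*)$ is the unique optimum of \eqref{eq:op}.
\end{theorem}

The approach is to hold $\rho$ at the value \eqref{eq:rho} and tune $r$ for throughput alone. The awake fractions then take care of themselves. Problem \eqref{eq:op} enters only after its solution has been found.

\begin{IEEEproof}
\textit{\textbf{Step 1 (throughputs):}} For $r\in\mathbb{R}^K$, let
\[
\Phi(r)=\sum_{(a,x)\in\Omega}e^{\langle\rho^*,a-\one\rangle+\langle r,x-\lambda\rangle}.
\]
Choose $\epsilon>0$ such that $\lambda\pm\epsilon e_k\in\Lambda$ for all $k$. Keeping only the largest term with $a=\one$, and using $\Lambda=\conv(\I)$, we get
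\[
\log\Phi(r)\ge\max_{x\in\I}\langle r,x-\lambda\rangle
=\max_{y\in\Lambda}\langle r,y-\lambda\rangle\ge\epsilon\|r\|_\infty .
\]
Hence the smooth function $\Phi$ attains its minimum at some $r^*$. The terms of $\Phi(r^*)$ are proportional to $\pi^*=\pi_{r^*,\rho^*}$, so
\[
0=\nabla\Phi(r^*)=\Phi(r^*)\,\big(s(r^*,\rho^*)-\lambda\big).
\]

\textit{\textbf{Step 2 (awake fractions):}} The map $(a,x)\mapsto(a+e_k,x)$ is a bijection from the states where link $k$ sleeps onto those where it listens, and it multiplies \eqref{eq:pi} by $e^{\rho_k}$. Therefore, for all $(r,\rho)$,
\begin{equation}\label{eq:balance}
\hat f_k-s_k=e^{\rho_k}(1-\hat f_k).
\end{equation}
At $(r^*,\rho^*)$ we have $s_k=\lambda_k$. By \eqref{eq:rho}, the only solution of this linear equation is then $\hat f_k=f_k$. This proves \eqref{eq:goal}.

\textit{\textbf{Step 3 (optimality):}} Let $p$ represent $(\lambda,f)$, and let $\pi=\pi_{r,\rho}$. The function $\log(\pi^*/\pi)$ is affine in $(a,x)$, so by \eqref{eq:goal} it has the same mean under $p$ as under $\pi^*$. That is,
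\[
D(p\|\pi)-D(p\|\pi^*)=D(\pi^*\|\pi).
\]
The right side is positive unless $\pi=\pi^*$. In that case $(r,\rho)=(r^*,\rho^*)$, since $e^{\rho_k}=\pi(e_k,0)/\pi(0,0)$ and $e^{r_k}=\pi(e_k,e_k)/\pi(e_k,0)$.
\end{IEEEproof}

\begin{rem}\label{rem:unique}
The distribution $\pi^*$ is itself a strictly positive representation of $(\lambda,f)$. Step 3, with $p=\pi^*$, applies to any solution of \eqref{eq:goal}, so that solution is unique.
\end{rem}

For the queueing consequence, let each transmission take one packet from the buffer of its link when it starts, or use a dummy packet if the buffer is empty. Let $Q_k(t)$ be the number of packets in the buffer of link $k$.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, suppose that packets reach link $k$ at long-run rate $H_k\lambda_k$ almost surely. With the parameters $(r^*,\rho^*)$, we have $Q_k(t)/t\to0$ almost surely.
\end{corollary}
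\begin{IEEEproof}
Let $Y_k(t)$ be the number of arrivals minus the number of transmissions started by time $t$. By the ergodic theorem, transmissions occur at long-run rate $H_ks_k=H_k\lambda_k$, so $Y_k(t)=o(t)$. While the buffer is nonempty, $Q_k$ and $Y_k$ have the same increments. Thus $Q_k(t)\le Q_k(0)+2\sup_{\tau\le t}|Y_k(\tau)|=o(t)$.
\end{IEEEproof}

\subsection{Energy Efficiency}
The listening fraction $\omega_k=f_k-\lambda_k$ is the power-delay tradeoff parameter of \cite{MAE}. Theorem~\ref{th:main} allows every $\omega_k\in(0,1-\lambda_k)$. Theorem~1 of \cite{MAE} is stated also for the endpoints and for $\lambda$ on the boundary of $\Lambda$, with the understanding, expressed in the appendix of that paper, that parameters may tend to infinity. The next theorem proves the statement in this sense and shows that the limit cannot be avoided.

\begin{theorem}\label{th:closed}
Let $\lambda\in\Lambda$ and $f\in\Theta(\lambda)$.
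\begin{enumerate}
\item[(i)] There is a sequence of finite parameters whose stationary distributions converge to a representation of $(\lambda,f)$. In particular, $s\to\lambda$ and $\hat f\to f$. For every $p$ that represents $(\lambda,f)$, it is a minimizing sequence of \eqref{eq:op}.
\item[(ii)] Finite parameters with $s=\lambda$ and $\hat f=f$ exist if and only if $\lambda\in\interior(\Lambda)$ and $f\in\interior(\Theta(\lambda))$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (i) follows by applying Theorem~\ref{th:main} along a segment that ends at $(\lambda,f)$. The Appendix gives the details of both parts.
\end{IEEEproof}

\section{Implementation Considerations}
\subsection{Waking-up Aggressiveness}
The distributed algorithm of \cite{MAE} updates both $r_k$ and $\rho_k$ by gradient steps. By \eqref{eq:rho}, a link that knows $\lambda_k$ and $f_k$ can set $\rho_k^*$ at once, for any conflict graph. This is a statement about the stationary optimum; we do not study the convergence of the stochastic updates.

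\subsection{Transmission Aggressiveness}
Without sleep, CSMA with aggressiveness $u\in\mathbb{R}^K$ has a stationary distribution on $\I$ proportional to $e^{\langle u,x\rangle}$ \cite{BKMS}.

\begin{proposition}\label{pr:shift}
Under the assumptions of Theorem~\ref{th:main}, there is a unique $u^*\in\mathbb{R}^K$ for which always-awake CSMA has throughput $\lambda$, and
\begin{equation}\label{eq:r}
r_k^*=u_k^*+\log\frac{1-\lambda_k}{\omega_k}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Sum \eqref{eq:pi} over $a\ge x$. The distribution of $x$ is proportional to
\[
\prod_{k:\,x_k=1}e^{r_k+\rho_k}\prod_{k:\,x_k=0}(1+e^{\rho_k}),
\]
and hence to $e^{\langle u,x\rangle}$, where $u_k=r_k-\log(1+e^{-\rho_k})$. Take $\rho=\rho^*$, so that $1+e^{-\rho_k}=(1-\lambda_k)/\omega_k$. Then $u$ gives throughput $\lambda$ exactly when $s(r,\rho^*)=\lambda$. By Step 2 and Remark~\ref{rem:unique}, this holds exactly when $r=r^*$.
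\end{IEEEproof}

Since $u^*$ does not depend on $f$, a change of $\omega_k$ affects the optimal parameters of link $k$ only. Any formula for $u^*$, such as that of \cite{VH} for chordal graphs, gives one for $r^*$.

\begin{rem}
Proposition~\ref{pr:shift} shows that Theorem~\ref{th:main} implies the existence theorem for always-awake CSMA \cite{JW,VJLB}, so every proof must account for that case. Step 1 is no longer than the minimization argument for it. The only further cost of sleep is the identity \eqref{eq:balance}.
\end{rem}

\section{Numerical Results}
In a single collision domain, $\I=\{0,e_1,\dots,e_K\}$ and $e^{u_k^*}=\lambda_k/(1-\sum_l\lambda_l)$. The example in \cite[Section~V]{MAE} has twelve such links with $\lambda_k=0.077$, divided into three groups. Table~\ref{tab} evaluates \eqref{eq:rho} and \eqref{eq:r} for it. All six parameter values agree, to the four decimals reported, with those obtained in \cite{MAE} by solving the optimization problem.

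\begin{table}[!ht]
\centering
\caption{Aggressiveness from the closed forms}\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
Group & $\omega_k$ & $r_k^*$ & $\rho_k^*$\\
\hline
1 & $0.8$ & $0.1561$ & $1.8724$\\
2 & $0.4$ & $0.8492$ & $-0.2681$\\
3 & $0.1$ & $2.2355$ & $-2.1078$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have reproved the optimality and finiteness theorems of \cite{MAE} for idealized CSMA on an arbitrary conflict graph. For interior targets, a local balance identity fixes the wake-up parameters and one minimization supplies the back-off parameters. Boundary targets follow as limits. The argument also shows that a link compensates for sleep by multiplying its always-awake back-off rate by $(1-\lambda_k)/\omega_k$.

\begin{thebibliography}{99}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.
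\bibitem{JW} L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~3, 2010.
\bibitem{BKMS} R.~R. Boorstyn, A.~Kershenbaum, B.~Maglaris, and V.~Sahin, ``Throughput analysis in multihop CSMA packet radio networks,'' \emph{IEEE Trans. Commun.}, vol.~35, pp.~267--274, 1987.
\bibitem{JSSW} L.~Jiang, D.~Shah, J.~Shin, and J.~Walrand, ``Distributed random access algorithm: Scheduling and congestion control,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, pp.~6182--6207, 2010.
\bibitem{VJLB} P.~M. van de Ven, A.~J.~E.~M. Janssen, J.~S.~H. van Leeuwaarden, and S.~C. Borst, ``Achieving target throughputs in random-access networks,'' \emph{Perform. Eval.}, vol.~68, no.~11, 2011.
\bibitem{VH} B.~Van Houdt, ``Explicit back-off rates for achieving target throughputs in CSMA/CA networks,'' arXiv:1602.08290, 2016.
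\bibitem{YHE} W.~Ye, J.~Heidemann, and D.~Estrin, ``An energy-efficient MAC protocol for wireless sensor networks,'' in \emph{Proc. IEEE INFOCOM}, 2002.
\bibitem{MAE} A.~Maatouk, M.~Assaad, and A.~Ephremides, ``Energy efficient and throughput optimal CSMA scheme,'' arXiv:1712.03063, 2017.
\bibitem{Brown} L.~D. Brown, \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.
\bibitem{WJ} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, no.~1--2, 2008.
\bibitem{Dym} M.~Dymetman, ``Exponential families from a single KL identity,'' arXiv:2604.28036, 2026.
\bibitem{Kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Csiszar} I.~Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, 1975.
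\end{thebibliography}

\appendix[Proof of Theorem 2]
\textit{\textbf{Part (i):}} Put $\bar\lambda=\frac{1}{K+1}\one$ and $\bar f=\frac23\one$. The point $\bar\lambda$ is interior to the simplex $\conv\{0,e_1,\dots,e_K\}\subseteq\Lambda$, and $\bar\lambda_k<\bar f_k<1$. By convexity, for $0<t\le1$ the pair
\[
(\lambda^t,f^t)=(1-t)(\lambda,f)+t(\bar\lambda,\bar f)
\]
satisfies the assumptions of Theorem~\ref{th:main}. Let $\pi^t$ be the stationary distribution that represents it. Since $\Omega$ is finite, $\pi^t$ converges along some sequence $t_n\to0$, and the limit represents $(\lambda,f)$.

Now let $p$ represent $(\lambda,f)$. Write $L_q(\pi)=-\sum_\Omega q\log\pi$. This quantity is nonnegative, is linear in $q$, and differs from $D(q\|\pi)$ by a term independent of $\pi$. The distribution $(1-t)p+t\pi^1$ represents $(\lambda^t,f^t)$. So, by Theorem~\ref{th:main}, $\pi^t$ minimizes $(1-t)L_p+tL_{\pi^1}$ over the family \eqref{eq:pi}. For each $\pi$ in that family and $0<t<1$, it follows that
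\[
L_p(\pi^t)\le L_p(\pi)+\frac{t}{1-t}L_{\pi^1}(\pi).
\]
Letting $t\to0$ and then taking the infimum over $\pi$ shows that $D(p\|\pi^t)$ tends to the infimum in \eqref{eq:op}.

\textit{\textbf{Part (ii):}} Sufficiency is Theorem~\ref{th:main}. Conversely, finite parameters give every state positive probability. Each link then sleeps and listens with positive probability, so $s_k<\hat f_k<1$. Moving a small mass $\delta>0$ between $(\one,0)$ and $(\one,e_k)$, in either direction, shows that $s\pm\delta e_k\in\Lambda$ for all $k$. Since $\Lambda$ is convex, $s\in\interior(\Lambda)$. \hfill$\blacksquare$

\end{document}
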